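\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\K}{{\sf K}}
\newcommand{\W}{{\sf W}}
\newcommand{\A}{{\sf A}}
\renewcommand{\phi}{\varphi}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\live}{\mathit{live}}
\newcommand{\due}{\mathit{due}}
\newcommand{\phase}{\mathit{phase}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\start}{\mathit{start}}
\newcommand{\same}{\mathit{same}}
\newcommand{\Shape}{\mathit{Shape}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\Track}{\mathit{Track}}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill $\boxtimes$\par\medskip}
\newenvironment{proofof}[1]{\noindent{\sc Proof of #1.}}{\hfill $\boxtimes$\par\medskip}

\title{De Re Know-Who in Finite Populations}
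\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks whether the logic of know-who changes when names are rigid, that is, when a name used by an agent refers to the same single person in all states. It shows that the logic changes exactly when both the name space and the population are finite. In that case no finite set of axioms is complete under the usual inference rules. The main technical result holds for any fixed finite name space with at least two names: the smallest finite rigid model of a formula can have a quadruply exponential number of agents, this bound is tight, and deciding whether such a model exists is 2{\sc ExpTime}-complete.
\end{abstract}

\section{Introduction}

Artificial agents often identify each other through short local lists. A router has ports, a peer has a routing table, and a phone has an address book. The same entry means different things to different agents, but for its owner it points to one fixed party. Epstein and Naumov~\cite{en21} axiomatized the modality ``knows who'' for much more liberal names, whose referents may change from state to state. They regard the difference between knowing a name ({\em de dicto}) and knowing its bearer ({\em de re}) as unimportant for their system. In this paper we ask whether their language can detect this difference.

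\subsection{The Spy Ring}

Each member of a spy ring has two contacts, whom she calls ``Courier'' and ``Handler''. Some spies are watched by the police. Suppose that every spy considers the following situation possible: she is not watched, she knows that both of her contacts are watched, and each watched spy knows the same about her own contacts. How large is the ring?

If the code names can refer to different people in different states, then four spies are enough. Split them into two pairs. One pair is watched, the code names refer to the members of that pair, and nobody knows which pair it is.

Now suppose that each spy's Courier and Handler are fixed people. Go from a spy to her Courier, then to the Courier's Courier, and so on. In a finite ring we eventually enter a cycle. A spy on this cycle cannot consider the above situation possible, because surveillance would spread along the cycle back to her. Thus, the ring is infinite.

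We show that this effect needs both a finite list of names and a finite population. We then study the logic of this setting. Our main question is how large a ring must be if a short statement about it is consistent with its being finite. With two names, the answer is a tower of four exponentials.

\subsection{Outline}

The next two sections recall the models and the language. Section~\ref{results section} states the results and Section~\ref{literature section} compares them with earlier work. Section~\ref{types section} introduces the combinatorial form of models used in the proofs. Section~\ref{infinite section} treats the cases in which rigidity cannot be detected, and Section~\ref{axioms section} rules out a finite axiomatization in the remaining case. Sections~\ref{upper section} and~\ref{lower section} prove the matching upper and lower bounds. Section~\ref{conclusion section} lists what remains open.

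\section{Grove-Halpern Models}

We use the models of Grove and Halpern~\cite{gh91} in the form given in~\cite{en21}. A nonempty set $N$, the {\em name space}, is fixed throughout.

\begin{definition}\label{model}
A model $(S,A,P,\{\sim_a\}_{a\in A},N,I,\pi)$ consists of
\begin{enumerate}
\item a set $S$ of states and a set $A$ of agents,
\item for each agent $a$, a set $P(a)\subseteq S$ of states in which $a$ is present, and an equivalence relation $\sim_a$ on $P(a)$; a pair $(a,s)$ with $s\in P(a)$ is called a view,
\item for each view $(a,s)$ and each name $n\in N$, a nonempty set $I(a,s,n)$ of agents present in $s$,
\item for each propositional variable $p$, a set $\pi(p)$ of views.
\end{enumerate}
\end{definition}

Set $I(a,s,n)$ contains the agents to whom $a$ refers by name $n$ in state $s$. In the second version of the spy ring, names are agent-specific rigid designators in the sense of Kripke~\cite{k80}.

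\begin{definition}\label{rigid}
A model is rigid if for each $a\in A$ and $n\in N$ there is an agent $a\cdot n$ such that $I(a,s,n)=\{a\cdot n\}$ for all $s\in P(a)$. A model is finite if set $A$ is finite.
\end{definition}

We call the agents $a\cdot n$ the {\em contacts} of $a$. By item 3 of Definition~\ref{model}, they are present wherever $a$ is. All finite models that we construct also have finitely many states. Hence, our theorems remain true if this requirement is added to Definition~\ref{rigid}.

\section{Syntax and Semantics}

The language is that of~\cite{en21}:
$$
\phi:=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\W\phi\;|\;\K\phi\;|\;\A\phi.
$$
Formulae are properties of agents. The three modalities mean ``knows who'', ``knows about herself'', and ``for all agents''. Other Boolean connectives are abbreviations, and a variable counts as one symbol in the length of a formula. Note that names do not occur in formulae.

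\begin{definition}\label{sat}
For a view $(a,s)$, let $(a,s)\Vdash p$ if $(a,s)\in\pi(p)$, let the Boolean connectives be classical, and let
\begin{enumerate}
\item $(a,s)\Vdash\A\phi$ if $(b,s)\Vdash\phi$ for all agents $b$ present in $s$,
\item $(a,s)\Vdash\K\phi$ if $(a,s')\Vdash\phi$ for all $s'\sim_a s$,
\item $(a,s)\Vdash\W\phi$ if there is $n\in N$ such that $(b,s')\Vdash\phi$ for all $s'\sim_a s$ and all $b\in I(a,s',n)$.
\end{enumerate}
\end{definition}

We say that the name $n$ in item 3 {\em witnesses} $\W\phi$. A {\em model of} a formula is a model in which the formula is true at some view.

If $N$ is finite, then one can speak about all contacts at once. Fix pairwise inconsistent, satisfiable Boolean formulae $c_n$, $n\in N$, whose variables are used for no other purpose. We call them {\em colors}. Let
$$
\Box\phi:=\bigwedge_{n\in N}\W(c_n\wedge\phi).
$$

\begin{lemma}\label{box}
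Let $N$ be finite and $N'\subseteq N$. If $(a,s)\Vdash\bigwedge_{n\in N'}\W(c_n\wedge\phi)$ in a rigid model, then $(a\cdot n,s)\Vdash\phi$ for at least $|N'|$ names $n$. In particular, $(a,s)\Vdash\Box\phi$ implies that all contacts of $a$ satisfy $\phi$ in $s$.
\end{lemma}
\begin{proof}
No agent has two colors in state $s$. Thus, different conjuncts are witnessed by different names.
\end{proof}

Conversely, suppose that each agent $a\cdot n$ has color $n$ in all states. Then $(a,s)\Vdash\Box\phi$ as soon as all contacts of $a$ satisfy $\phi$ in all states $s'\sim_a s$. We use both facts about $\Box$ without further reference.

\section{Knowing De Dicto vs.\ De Re}\label{results section}

In a rigid model, $\W\phi$ is a de re statement: there is a particular contact of whom the agent knows $\phi$. The first theorem supports the position of~\cite{en21} and serves as our baseline.

\begin{theorem}\label{invisible}
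Every formula that has a model has a rigid model. If $N$ is infinite, then it has a finite rigid model.
\end{theorem}

The second theorem shows that the remaining case is different. The inference rules of~\cite{en21} are Modus Ponens and Necessitation for each of $\A$, $\K$, and $\W$.

\begin{theorem}\label{axioms}
Let $N$ be finite.
\begin{enumerate}
\item Some formula has a finite model but no finite rigid model.
\item No finite set of axiom schemes, together with the propositional tautologies and the above rules, derives exactly the formulae that are valid in all finite rigid models.
\end{enumerate}
\end{theorem}

The next two theorems are the main results. Let $\exp_1(x)=2^x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Constants in the $O$-notation depend on $N$.

\begin{theorem}\label{size}
Let $N$ be finite and $|N|\ge 2$.
\begin{enumerate}
\item If a formula of length $\ell$ has a finite rigid model, then it has one with at most $\exp_4(O(\ell))$ agents and $\exp_3(O(\ell))$ states.
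\item For each $h\ge 1$ there is a formula of length $O(h^2)$ that has finite rigid models, each of which has at least $\exp_4(h)$ agents and $\exp_3(h)$ states.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{complexity}
Let $N$ be finite and $|N|\ge 2$. Deciding whether a formula has a finite rigid model is 2{\sc ExpTime}-complete, while deciding whether it has a rigid model is in {\sc ExpTime}.
\end{theorem}

The upper bounds in these two theorems also hold for a single name.

\section{Related Literature}\label{literature section}

The de re analysis of knowing who goes back to Hintikka~\cite{h62}, and Aloni~\cite{a05} makes it relative to a method of identification. Logics with non-rigid names are studied by Grove and Halpern~\cite{gh91}, Grove~\cite{g95}, Wang and Seligman~\cite{ws18}, and B\'ilkov\'a, Christoff, and Roy~\cite{bcr21}. Epstein and Naumov~\cite{en21} conjecture that their system is complete for finite models. Theorem~\ref{axioms} does not conflict with this, because their models need not be rigid.

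The closest work in subject is by Epstein, Naumov, and Tao~\cite{ent23}. They introduce separate de dicto and de re know-who modalities, prove that neither is definable from the other together with $\K$ and $\A$, and axiomatize the de dicto one. Naumov and Ovchinnikova~\cite{no23} prove a similar undefinability result for knowledge. These works compare two modalities. We keep one modality and compare two classes of models.

Rigid names resemble the rigid roles of modal description logics~\cite{gkwz03}. Artale, Lutz, and Toman~\cite{alt07} show that an S5 description logic with such roles is decidable and 2{\sc ExpTime}-hard over arbitrary models. In their logic roles occur in formulae, and a concept can be declared to be the same in all worlds. Our language has neither feature, and its hardness appears only in finite models. Michaliszyn, Otop, and Witkowski~\cite{mow12} construct frame classes for which finite and unrestricted modal satisfiability differ even in decidability.

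The closest work in method is the population control problem of Bertrand, Dewaskar, Genest, Gimbert, and Godbole~\cite{bdggg19}. They decide whether finitely many tokens suffice in a game on an automaton, and they prove a tight doubly exponential bound on the number of tokens. Their capacity game has since been applied to explorable automata~\cite{hik24} and to satisfiability in depth-one HyperLTL~\cite{hyper26}. Section~\ref{upper section} adapts their argument. We give it in full because our safety condition differs from theirs. Tokens correspond to our states, while our agents correspond to placements of distinguishable tokens. The fourth exponential in Theorem~\ref{size} is a lower bound on the number of such placements, and it needs a separate argument.

\section{Types and Networks}\label{types section}

In this section $N$ is finite. Fix a formula $\phi_0$ of length $\ell$, and let $\Sigma$ be the set of its subformulae. The following notions are a variant of quasimodels~\cite{gkwz03}. All conditions in them range over formulae in $\Sigma$.

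\begin{definition}\label{type}
A type $t$ consists of subsets $X_t$, $Y^n_t$, $Z^n_t$ of $\Sigma$, for $n\in N$, such that
\begin{enumerate}
\item $\neg\psi\in X_t$ iff $\psi\notin X_t$, and $\psi\to\chi\in X_t$ iff $\psi\notin X_t$ or $\chi\in X_t$,
\item $\W\psi\in X_t$ iff $\psi\in Y^n_t$ for some $n\in N$.
\end{enumerate}
\end{definition}

Let $T$ be the set of all types, so that $|T|=2^{O(\ell)}$. We write $t\approx_\A u$ if $X_t$ and $X_u$ have the same $\A$-formulae. We write $t\approx_\K u$ if they have the same $\K$-formulae and $Y_t^n=Y_u^n$ for all $n$. Finally, $t\to_n u$ means that $t\approx_\A u$ and $Z^n_t=X_u$.

\begin{definition}\label{closed}
A set $U\subseteq T$ is
\begin{enumerate}
\item $\A$-closed if, for each $t\in U$, we have $\A\psi\in X_t$ iff $\psi\in X_u$ for all $u\in U$ with $u\approx_\A t$,
\item $\K$-closed if, for each $t\in U$, we have $\K\psi\in X_t$ iff $\psi\in X_u$ for all $u\in U$ with $u\approx_\K t$, and also $Y^n_t=\bigcap\{Z^n_u\mid u\in U,\ u\approx_\K t\}$ for each $n$,
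\item serial if for each $t\in U$ and each $n$ there is $u\in U$ with $t\to_n u$,
\item adequate if it is $\A$-closed and $\phi_0\in X_t$ for some $t\in U$.
\end{enumerate}
\end{definition}

A union of $\K$-closed sets is $\K$-closed. Indeed, every type $u$ in the union satisfies $Y_u^n\subseteq Z_u^n$ and has $\psi\in X_u$ whenever $\K\psi\in X_u$, and the counterexamples required for a type are found in its own set.

Consider any model, and let $X(a,s)=\{\psi\in\Sigma\mid (a,s)\Vdash\psi\}$. A view $(a,s)$ and a choice of referents $b_n\in I(a,s,n)$ determine a type $t$:
$$
X_t=X(a,s),\qquad Z^n_t=X(b_n,s),\qquad Y^n_t=\bigcap\{X(b,s')\mid s'\sim_a s,\ b\in I(a,s',n)\}.
$$
We call it a {\em type of the view}. In a rigid model each view has exactly one type.

\begin{lemma}\label{model to types}
For any agent $a$, the types of the views $(a,s)$, where $s$ ranges over one $\sim_a$-class, form a $\K$-closed set. The set of all types of views in a model of $\phi_0$ is adequate, $\K$-closed, and serial.
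\end{lemma}
\begin{proof}
The types in the first set are pairwise $\approx_\K$-equivalent, so item 2 of Definition~\ref{closed} restates the semantics of $\K$ and the definition of $Y^n_t$. The second set is a union of such sets. It is $\A$-closed because $\A\psi$ implies $\psi$, and because a false formula $\A\psi$ has a counterexample in the same state. It is serial because $t\to_n u$ for any type $u$ of the view $(b_n,s)$.
\end{proof}

We add a symbol $*$, which stands for ``absent''. Let $*\to_n u$ for every $u\in T\cup\{*\}$, and let $t\to_n *$ hold for no type $t$.

\begin{definition}\label{network}
A network over $U\subseteq T$ consists of a set $A$ of agents, an element $a\cdot n\in A$ for each $a\in A$ and $n\in N$, and a set $\Lambda$ of labelings $\lambda:A\to U\cup\{*\}$ such that
\begin{enumerate}
\item $\lambda(a)\to_n\lambda(a\cdot n)$ for all $\lambda$, $a$, and $n$,
\item set $\{\lambda(a)\mid\lambda\in\Lambda\}\setminus\{*\}$ is $\K$-closed for each $a$.
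\end{enumerate}
The network is finite if $A$ is finite. A type occurs in it if the type is a value of some labeling.
\end{definition}

\begin{lemma}\label{network to model}
If $U$ is adequate and all its types occur in a network $(A,\Lambda)$ over $U$, then $\phi_0$ has a rigid model with $(\ell+1)|A|$ agents and at most $2^\ell|\Lambda|^{\ell+1}$ states.
\end{lemma}
\begin{proof}
The agents are the pairs $(a,i)\in A\times\{0,\dots,\ell\}$, and $(a,i)\cdot n=(a\cdot n,i)$. An $\approx_\A$-class $\alpha$ and labelings $\lambda_0,\dots,\lambda_\ell\in\Lambda$ determine a function $s$ on agents: $s(a,i)=\lambda_i(a)$ if $\lambda_i(a)\in\alpha$, and $s(a,i)=*$ otherwise. The states are those functions $s$ whose values other than $*$ form an $\A$-closed set. Agent $b$ is present in $s$ if $s(b)\neq *$. In that case $s(b)\to_n s(b\cdot n)$, so her contacts are present too. Let $s\sim_b s'$ if $s(b)\approx_\K s'(b)$, and let $(b,s)\in\pi(p)$ if $p\in X_{s(b)}$.

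If $\lambda(a)$ is a type $t$, then for each $i$ there is a state $s$ with $s(a,i)=t$. Indeed, let $\alpha$ be the class of $t$ and let $\lambda_i=\lambda$. For each formula $\A\psi\in\Sigma\setminus X_t$, place at one of the other $\ell$ indices a labeling that takes a value $u\in\alpha$ with $\psi\notin X_u$. Such a labeling exists, and the resulting function is a state, because $U$ is $\A$-closed. Hence, the types that the states assign to $(a,i)$ are exactly those that the labelings assign to $a$. They form a $\K$-closed set.

We show by induction on $\psi\in\Sigma$ that $(b,s)\Vdash\psi$ iff $\psi\in X_{s(b)}$. The Boolean cases follow from Definition~\ref{type}, and the cases of $\A$ and $\K$ follow from closedness. By the induction hypothesis, name $n$ witnesses $\W\psi$ at $(b,s)$ iff $\psi\in X_{s'(b\cdot n)}=Z^n_{s'(b)}$ for all $s'\sim_b s$. By $\K$-closedness, this means that $\psi\in Y^n_{s(b)}$. Item 2 of Definition~\ref{type} completes the induction. Since $U$ is adequate, $\phi_0$ is true at some view.
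\end{proof}

\begin{lemma}\label{criterion}
Formula $\phi_0$ has a finite rigid model iff there is an adequate set $U$ each of whose types occurs in some finite network over $U$.
\end{lemma}
\begin{proof}
In a finite rigid model, each state $s$ gives a labeling that maps $a$ to the type of $(a,s)$, or to $*$ if $a$ is absent. By Lemma~\ref{model to types}, these labelings form a network as required. Conversely, take the disjoint union of one network for each type in $U$, extend each labeling by $*$ to the other networks, and apply Lemma~\ref{network to model}.
\end{proof}

\section{Infinite Populations and Infinite Name Spaces}\label{infinite section}

The two lemmas of this section prove Theorem~\ref{invisible} and the {\sc ExpTime} bound in Theorem~\ref{complexity}.

\begin{lemma}
Let $N$ be finite. Formula $\phi_0$ has a model iff it has a rigid model, and this can be decided in time $2^{O(\ell)}$.
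\end{lemma}
\begin{proof}
By Lemma~\ref{model to types}, a model gives an adequate, $\K$-closed, serial set $U$. Given any such set, let the agents be the finite words over $N$, with $a\cdot n=an$. Let $\Lambda$ contain all functions into $U\cup\{*\}$ that satisfy item 1 of Definition~\ref{network}. Every type $t\in U$ is assigned to every word $a$ by some labeling: label the extensions of $a$ using seriality, and label all other words by $*$. Thus, we have a network, and Lemma~\ref{network to model} gives a rigid model.

The existence of $U$ is decided by elimination of types~\cite{p79}. Start with the types $t$ in which $Y^n_t\subseteq Z^n_t$, and in which $\psi\in X_t$ whenever $\K\psi\in X_t$ or $\A\psi\in X_t$. Repeatedly remove a type that lacks a counterexample or a successor required by items 1--3 of Definition~\ref{closed}. What remains is the largest $\A$-closed, $\K$-closed, serial set. Check whether it is adequate.
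\end{proof}

\begin{lemma}
If $N$ is infinite and $\phi_0$ has a model, then it has a finite rigid model.
\end{lemma}
\begin{proof}
Define $\Sigma$, $\ell$, and $X(b,s)$ in the given model as before. Let $\mathcal{X}(s)=\{X(b,s)\mid s\in P(b)\}$. Take a set $A'$ of $(\ell+1)2^\ell+\ell+2$ new agents. Since $N$ is infinite, we can arrange that $\{a\cdot n\mid n\in N\}=A'\setminus\{a\}$ for each $a\in A'$.

A new state $\sigma$ consists of a function $f$ from $A'$ onto one of the sets $\mathcal{X}(s)$ and, for each $a\in A'$, an injection $w_a$ from $\{\chi\mid\W\chi\in f(a)\}$ into $A'\setminus\{a\}$ such that $\chi\in f(w_a(\chi))$. All agents are present in all states. Agent $a$ cannot distinguish two states if they agree on $w_a$ and on the $\K$-formulae in $f(a)$. Variable $p$ is true at $(a,\sigma)$ if $p\in f(a)$.

Any assignment of values from a nonempty set $\mathcal{X}(s)$ to at most $\ell+2$ agents extends to a function $f$ that takes each value in $\mathcal{X}(s)$ at least $\ell+1$ times. For such $f$ the injections $w_a$ exist, because $(b,s)\Vdash\W\chi$ implies that somebody satisfies $\chi$ in $s$. They can be chosen independently of each other. In particular, $\phi_0\in f(a)$ for some state and some agent. It remains to show by induction on $\psi\in\Sigma$ that $(a,\sigma)\Vdash\psi$ iff $\psi\in f(a)$.

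The cases of variables, connectives, and $\A$ are immediate. If $\K\psi\in f(a)$, then $\K\psi$, and hence $\psi$, is assigned to $a$ in all indistinguishable states. If $\W\psi\in f(a)$, then any name for $w_a(\psi)$ witnesses it.

For the two converses, let $f(a)=X(b,s)$, and fix a name $n_\chi$ that witnesses each $\W\chi\in f(a)$ at $(b,s)$. Take any $s'\sim_b s$ and any $b_\chi\in I(b,s',n_\chi)$. The assignment
$$
a\mapsto X(b,s'),\qquad w_a(\chi)\mapsto X(b_\chi,s')
$$
extends to a state that $a$ cannot distinguish from $\sigma$, even if the value of one more agent is prescribed in $\mathcal{X}(s')$. If $\K\psi\notin f(a)$, then choose $s'$ with $(b,s')\nVdash\psi$. Finally, let $\W\psi\notin f(a)$ and let $c$ be a contact of $a$. No name witnesses $\W\psi$ at $(b,s)$. If $c=w_a(\chi)$, then choose $s'$ and $b_\chi$ with $(b_\chi,s')\nVdash\psi$. Otherwise, choose $s'\sim_b s$ and $b'$ with $(b',s')\nVdash\psi$, and assign $X(b',s')$ to $c$. In both cases $c$ fails $\psi$ in a state that $a$ cannot distinguish from $\sigma$.
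\end{proof}

\section{Axioms}\label{axioms section}

From now on $N$ is finite. In this section we prove Theorem~\ref{axioms}. The statement about the spy ring is the case $m=1$ of the formula
$$
\theta_m:=\A\neg\K\neg\bigvee_{r=0}^{m-1}\big(\neg d_r\wedge\Box d_r\wedge\A(d_r\to\Box d_r)\big).
$$

\begin{lemma}\label{theta}
No formula $\theta_m$ has a finite rigid model. Formula $\theta_1$ has a finite model.
\end{lemma}
\begin{proof}
Let $(a,s)\Vdash\theta_m$ in a finite rigid model. Following one name repeatedly from $a$, we reach an agent $b$ that is present in $s$ and lies on a cycle of contacts. One of the disjuncts is true at some view $(b,s')$. Its second and third conjuncts imply that $d_r$ holds in $s'$ along the whole cycle. This contradicts its first conjunct.

For the second statement, take agents $\{0,1\}\times N$ and two states $s_0,s_1$ in which everybody is present and which nobody can distinguish. Agent $(e,n)$ has color $n$. In state $s_e$, name $n$ refers to $(e,n)$, and $d_0$ is true exactly for the agents with first component $e$. Then $\Box d_0$ is true at all views, and each agent fails $d_0$ in one of the states.
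\end{proof}

\begin{proofof}{Theorem~\ref{axioms}}
Item 1 follows from Lemma~\ref{theta}. Suppose that finitely many schemes derive exactly the formulae valid in finite rigid models. Regard the schemes as formulae, and let $\phi_0$ be the negation of their conjunction. Then $\phi_0$ has no finite rigid model. Let $T$ be its set of types and let $m>|T|^{2|N|}$.

Consider the following rigid model with an unspecified valuation. The agents are pairs $(i,n)\in\mathbb{N}\times N$, where $i$ is called the {\em level}, and $(i,n')\cdot n=(i+1,n)$. The states are $s$ and $s_0,s_1,\dots$. Everybody is present everywhere. An agent of level $i$ cannot distinguish $s$ from $s_{\lfloor i/m\rfloor}$, and her other classes are singletons.

\begin{claim}
Under every valuation, $\phi_0$ is false at every view.
\end{claim}
\begin{proofof}{Claim}
Otherwise, the set $U$ of the types of views is adequate. By Lemma~\ref{criterion}, it suffices to show that each $t\in U$ occurs in a finite network over $U$. Choose $J$ so that $t$ is the type of a view whose level is below $Jm$ and whose state is among $s,s_0,\dots,s_{J-1}$.

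The {\em column} of a state at a level is the tuple of the types of its $|N|$ views of that level. By the choice of $m$, there are levels $i<i'$ in $[Jm,Jm+m)$ at which $s$ has equal columns and $s_J$ has equal columns. Change the sequences of columns of these two states by repeating levels $i,\dots,i'-1$ forever. For each $j<J$, likewise repeat a segment of $s_j$ between two equal columns at levels at least $Jm$. We obtain labelings that satisfy item 1 of Definition~\ref{network} and are unchanged below level $Jm$.

At each agent, their values form a union of sets of the kind considered in Lemma~\ref{model to types}. The value of $s$ is paired with the value of $s_j$ at levels in $[jm,jm+m)$ for $j<J$, and with the value of $s_J$ at all higher levels. Every other value comes from a singleton class. Thus, item 2 of Definition~\ref{network} holds. These finitely many sequences have a common preperiod and period. Identifying levels accordingly gives a finite network in which $t$ occurs.
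\end{proofof}

The formulae that are true at all views under all valuations include the tautologies and, by the claim, the axioms. They are closed under substitution and under the inference rules. By Lemma~\ref{theta}, formula $\neg\theta_m$ is derivable, so it is one of them.

Now give color $n$ to each agent $(i,n)$. Make all $d_r$ true for everybody in $s$. In $s_j$, make $d_r$ true exactly at the levels above $jm+r$. An agent of level $jm+r$ satisfies the $r$-th disjunct in state $s_j$. Therefore, $\theta_m$ is true in state $s$, which is a contradiction.
\end{proofof}

\section{Upper Bounds}\label{upper section}

By Lemma~\ref{criterion}, we need to decide which types occur in finite networks over a given nonempty set $U$. We use a version of the capacity game of~\cite{bdggg19}. Let $Q=U\cup\{*\}$ and $q=|Q|$. A nonempty set $D\subseteq Q$ is {\em safe} if $D\setminus\{*\}$ is $\K$-closed.

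The game starts from a safe set $D_0$. In round $j\ge 0$, Challenger picks a name $n$. Builder answers with a relation $G_j\subseteq{\to_n}$ whose domain is $D_j$ and whose image $D_{j+1}$ is safe. She loses if she cannot answer. For $i\le j$ and $x\in D_j$, let $\Anc_i^j(x)$ be the set of elements of $D_i$ from which $x$ is reachable along $G_i,\dots,G_{j-1}$.

\begin{definition}
Index $i$ leaks in round $j\ge i$ if $\Anc_i^j(x)\ne\Anc_i^{j+1}(y)$ for some $(x,y)\in G_j$. An index is bad if it leaks in infinitely many rounds. Builder wins an infinite play if no index is bad.
\end{definition}

\begin{lemma}\label{network to game}
If $a$ is an agent of a finite network over $U$, then Builder has a winning strategy from $D_0=\{\lambda(a)\mid\lambda\in\Lambda\}$.
\end{lemma}
\begin{proof}
Let $a_0=a$. When Challenger picks $n$ in round $j$, let $a_{j+1}=a_j\cdot n$ and answer with $G_j=\{(\lambda(a_j),\lambda(a_{j+1}))\mid\lambda\in\Lambda\}$. Fix $i$. For each $\lambda$, set $\Anc_i^j(\lambda(a_j))$ can only grow with $j$. Whenever $i$ leaks, one of these sets grows strictly. Since $\Lambda$ and $Q$ are finite, $i$ is not bad.
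\end{proof}

In a parity game, Builder wins a play if the least priority that occurs infinitely often is even. We use the following result~\cite{ej91,z98}: a parity game with $v$ positions and $d$ priorities can be solved in time $v^{O(d)}$, and its winner has a winning strategy that depends only on the current position.

\begin{lemma}\label{parity}
The winner from $D_0$ can be computed in time $2^{O(q^4)}$. There is a set of $M=2^{O(q^3)}$ records with the following properties. The record before round $j$ determines $D_j$ and, together with $G_j$, the next record. If Builder wins, then she has a winning strategy that depends only on the record and the name just picked.
\end{lemma}
\begin{proof}
For $x,x'\in D_j$, write $x\equiv_i^j x'$ if $\Anc_i^j(x)=\Anc_i^j(x')$. The ancestors of an element are the union of the ancestors of its predecessors. This gives three facts.
\begin{enumerate}
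\item[(a)] Index $i$ leaks in round $j$ iff two $\equiv_i^j$-inequivalent elements have a common $G_j$-successor.
\item[(b)] If $i\le i'\le j$, then $\equiv_{i'}^j$ refines $\equiv_i^j$. Hence, by (a), every index above a bad index is bad.
\item[(c)] If $\equiv_i^j$ equals $\equiv_{i'}^j$ and $i$ does not leak in round $j$, then neither does $i'$, and $\equiv_i^{j+1}$ equals $\equiv_{i'}^{j+1}$.
\end{enumerate}
We keep an increasing list of indices, which is $(0)$ before round $0$. After round $j$, append $j+1$ and delete every index $i$ whose relation $\equiv_i^{j+1}$ equals that of an earlier index in the list. The remaining relations form a strict chain that ends with the identity. Thus, the list has at most $q$ entries. The record before round $j$ is the sequence of relations $\{(v,x)\mid x\in D_j,\ v\in\Anc_i^j(x)\}$ for the indices $i$ in the list.

The priority of round $j$ is the least of the following numbers, where entries are counted in the list before the round: $2r$ if the $r$-th entry is deleted after the round, $2r+1$ if the $r$-th entry leaks in the round, and $2q+2$. The record and $G_j$ determine the priority and the next record. It suffices to show that no index is bad iff the least priority occurring infinitely often is even.

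Let $r$ be the number of indices that are never deleted, and let $i^*$ be the largest of them. Index $0$ is never deleted, so $1\le r\le q$. Eventually these indices are the first $r$ entries, and priorities $2,4,\dots,2r$ no longer occur. If $i^*$ is bad, then a priority at most $2r+1$ occurs infinitely often, and the least such priority is odd.

Suppose that $i^*$ is not bad. By (b), eventually none of the first $r$ entries leaks, and all priorities are at least $2r+2$. If the list eventually always has length $r$, then the relation of $i^*$ is eventually the identity. By (a), eventually no index leaks, and the priority is $2q+2$. Otherwise, position $r+1$ is occupied by infinitely many different indices, each of which stays there until it is deleted. Thus, priority $2r+2$ occurs infinitely often. When such an index is deleted, its relation equals that of $i^*$ by (b). If this happens after the last leak of $i^*$, then the index is not bad by (c). Hence, there are arbitrarily large indices that are not bad, and by (b) no index is bad.
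\end{proof}

\begin{lemma}\label{game to network}
If Builder wins from $D_0$, then all types in $D_0$ occur in a network over $U$ with at most $\exp_3(O(q^3))$ agents and $\exp_2(O(q^3))$ labelings.
\end{lemma}
\begin{proof}
Fix a winning strategy as in Lemma~\ref{parity}, and let $E=M2^q$. Consider a play of $j$ rounds that follows the strategy, and an element $z\in D_j$. Put $V_i=\Anc_i^j(z)$. Call round $i<j$ an {\em exit} if $G_i$ contains a pair $(x,y)$ with $x\in V_i$ and $y\notin V_{i+1}$.

\begin{claim}
There are at most $E$ exits.
\end{claim}
\begin{proofof}{Claim}
Otherwise, two exits $i<i'$ have the same record and $V_i=V_{i'}$. Let Challenger repeat the names of rounds $i,\dots,i'-1$ forever. Builder repeats her answers. Repeat the sets $V_i,\dots,V_{i'-1}$ in the same way. The new play has infinitely many exits, and all predecessors of elements of $V_{e+1}$ are in $V_e$ for every $e$.

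No index of this play is bad. Thus, we can choose exits $e_0<\dots<e_q$ such that, for $r<q$, index $e_r+1$ does not leak in round $e_{r+1}$ or later. Let $(x_r,y_r)$ be a pair that makes $e_r$ an exit. Put $H=e_q+1$, and let $z_r\in D_H$ be reachable from $y_r$. If $r<r'$, then
$$
y_r\notin\Anc_{e_r+1}^{e_{r'}}(x_{r'})=\Anc_{e_r+1}^{H}(z_{r'}).
$$
The first part holds because $y_r\notin V_{e_r+1}$ and $x_{r'}\in V_{e_{r'}}$. The equality holds because there are no leaks. Since $y_r\in\Anc_{e_r+1}^H(z_r)$, we get $z_r\ne z_{r'}$. This gives $q+1$ distinct elements of $Q$, which is impossible.
\end{proofof}

Put $q^{2E}$ distinguishable tokens on each element of $D_0$. In round $i$, move every token along a pair of $G_i$ so that, if $x$ holds $c$ tokens, then each pair $(x,y)\in G_i$ is used by at least $\lfloor c/q\rfloor$ of them. Fix one such move for each record, placement of tokens, and name. The agents are the reachable pairs of a record and a placement, and $a\cdot n$ is the result of the move. Each token gives a labeling, which maps an agent to the position of this token. Item 1 of Definition~\ref{network} holds by construction.

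For item 2, it suffices to show that every $z\in D_j$ holds a token. The number of tokens on $V_0$ is at least $q^{2E}$. If round $i$ is not an exit, then all tokens on $V_i$ move to $V_{i+1}$. If it is an exit and $V_i$ holds at least $q^{2e}$ tokens, where $e\ge 1$, then some $x\in V_i$ holds at least $q^{2e-1}$. Element $x$ has a successor in $V_{i+1}$, which receives at least $q^{2e-2}$ tokens. By the claim, $V_j=\{z\}$ holds at least one token.

There are at most $q^{2E+1}$ tokens and at most $Mq^{q^{2E+1}}$ agents.
\end{proof}

By Lemmas~\ref{criterion}, \ref{network to game}, and~\ref{game to network}, formula $\phi_0$ has a finite rigid model iff there is an adequate set $U$ each of whose types belongs to a safe set from which Builder wins. Since $q=2^{O(\ell)}$, we can try all $U$ and all $D_0$ in time $\exp_2(O(\ell))$ by Lemma~\ref{parity}. If the answer is positive, then Lemma~\ref{network to model}, applied to the union of at most $q$ networks from Lemma~\ref{game to network}, gives a model with at most $\exp_4(O(\ell))$ agents and $\exp_3(O(\ell))$ states. This proves item 1 of Theorem~\ref{size} and the 2{\sc ExpTime} upper bound in Theorem~\ref{complexity}.

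\section{Lower Bounds}\label{lower section}

In this section $|N|\ge 2$. The plan is to write a computation along the paths of contacts in one state and to let other states check it. There are two challenges.

The first is to make different states read the same computation. Modality $\K$ links two states at only one agent. The names along a path cannot carry the data either, because formulae do not mention them. Instead, we store the data in the shape of the contact graph. In a finite population, the computation ends up in a strongly connected set of agents. We encode each step by the place at which a contact leaves this set.

The second challenge is that a doubly exponential computation accounts for only two of the four exponentials. We gain the third by requiring a separate state for each route through the computation. We gain the fourth by giving each of these states a bit that flips when its route is taken.

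\subsection{Sweeping Machines}

A {\em sweeping machine} has a circular tape with cells $0,\dots,L-1$, where $L=2^h$ and $h\ge 1$ is given in unary. It has a finite alphabet, a finite set of {\em modes}, some of which are {\em universal}, and a set $\Gamma$ of transitions $(p,z,r,w,p')$. Such a transition is enabled if the mode is $p$, the head reads $r$, and bit $z$ says correctly whether the head is on the last cell. It writes $w$, enters mode $p'$, and moves the head to the next cell modulo $L$. Transitions with the same $(p,z,r)$ are {\em siblings}, and each transition is its own sibling. For a universal mode $p$, there are at most two transitions with any given $(p,z,r)$.

An {\em invariant} is a nonempty set $\mathcal{C}$ of configurations such that each member has a successor in $\mathcal{C}$, and each member with a universal mode has all its successors in $\mathcal{C}$.

\begin{lemma}\label{machine}
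Deciding whether a sweeping machine has an invariant is 2{\sc ExpTime}-hard.
\end{lemma}
\begin{proof}
Every language in 2{\sc ExpTime} is accepted by an alternating Turing machine that uses exponential space~\cite{cks81}. We may assume that it has binary branching and halts on all branches in doubly exponential time. Given an input, we build a sweeping machine with two tracks and a sufficiently large polynomial $h$.

It has a mode $p_0$ that is entered only from the last cell. The sweep that starts in $p_0$ overwrites the first track with the initial configuration and the second track with zeros. Every other sweep increments the binary number on the second track, and the machine gets stuck on overflow. On the first track, each step of the Turing machine is simulated by a constant number of sweeps. The simulated transition is chosen existentially or universally as appropriate. A left move is executed by guessing the head marker one cell in advance, and a wrong guess gets stuck. On rejection the machine gets stuck. On acceptance it enters $p_0$ at the end of the sweep.

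If the input is accepted, then the configurations reached from $p_0$ on cell $0$ under an accepting strategy and correct guesses form an invariant. Conversely, an invariant contains an infinite run. This run enters $p_0$, since otherwise the second track would overflow. From there, the invariant gives a strategy that avoids rejection. Hence, the input is accepted.
\end{proof}

\subsection{The Encoding}

Fix a sweeping machine. Let $g$ be the least power of two above $|\Gamma|$, and identify the transitions with numbers smaller than $g-1$. We use a variable $\live$ and variables $x_\gamma$ for $\gamma\in\Gamma$. An agent who does not satisfy $\live$ is {\em dead}, and a live agent who satisfies $x_\gamma$ {\em carries} $\gamma$. Variables $b_j$ encode in binary a {\em clock} $g\cdot\cell+\phase$, where $\cell<L$ and $\phase<g$. Conditions such as $\phase=0$ abbreviate Boolean formulae. Let $b_j^+$ be a Boolean formula of linear length that gives the $j$-th bit of the clock plus one, modulo $gL$. These variables and those of the colors are called {\em basic}.

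Formula $\Shape$ says that S1 holds and that, if $\live$ is true, then S2--S6 hold for all $j$ and $\gamma$:
\begin{enumerate}
\item[S1.] $\neg\live\to\Box\neg\live$,
\item[S2.] $\W\,\live$, and exactly one of the variables $x_\gamma$ is true,
\item[S3.] $\big(b_j^+\to\Box(\live\to b_j)\big)\wedge\big(\neg b_j^+\to\Box(\live\to\neg b_j)\big)$,
\item[S4.] $x_\gamma\wedge(\phase\ne g-1)\to\Box(\live\to x_\gamma)$,
\item[S5.] $x_\gamma\wedge(\phase=\gamma)\to\W\neg\live$,
\item[S6.] $x_\gamma\wedge(\phase\ne\gamma)\to\Box\,\live$.
\end{enumerate}
The next formula looks one full turn of the clock ahead. It uses new variables $r_j$ and $\due$. Let $\same$ be $\bigwedge_j(b_j\leftrightarrow r_j)$. Formula $\Test_\gamma$ is the conjunction of
$$
\bigwedge_j\big((b_j\to\A r_j)\wedge(\neg b_j\to\A\neg r_j)\big),\qquad \Box\,\due,\qquad \A(\live\wedge\due\wedge\neg\same\to\Box\,\due),
$$
$$
\A\Big(\live\wedge\due\wedge\same\to\bigvee\{x_\delta\mid\mbox{$\delta$ reads the symbol that $\gamma$ writes}\}\Big).
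$$
Let $\Gamma_\gamma$ be the set of transitions that start in the mode entered by $\gamma$. Formula $\Run$ says that, if $\live$ is true, then R1--R5 hold for all $j$ and $\gamma$:
\begin{enumerate}
\item[R1.] $\K b_j\vee\K\neg b_j$,
\item[R2.] $x_\gamma\to(\cell=L-1)$ if bit $z$ of $\gamma$ is $1$, and $x_\gamma\to(\cell\ne L-1)$ otherwise,
\item[R3.] $x_\gamma\wedge(\phase=g-1)\to\Box\big(\live\to\bigvee_{\delta\in\Gamma_\gamma}x_\delta\big)$,
\item[R4.] $x_\gamma\wedge(\phase=g-1)\to\bigvee_{\delta\in\Gamma_\gamma}\bigwedge\{\W(\live\wedge x_\varepsilon)\mid\mbox{$\varepsilon$ is a sibling of $\delta$}\}$, if $\gamma$ enters a universal mode,
\item[R5.] $x_\gamma\wedge(\phase=0)\to\neg\K\neg(\live\wedge\A\,\Shape\wedge\Test_\gamma)$.
\end{enumerate}
Finally, let $\mu:=\live\wedge\A\,\Shape\wedge\A\,\Run$. This formula can be computed in polynomial time. For a fixed set $\Gamma$, its length is $O(h^2)$.

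Suppose that $\mu$ is true at a view in state $s_0$ of a finite rigid model. Consider the graph of the agents who are present and live in $s_0$, with edges from agents to their contacts. It is finite and nonempty, and by S2 each vertex has an outgoing edge. Fix a strongly connected component $B$ that no edge of this graph leaves. Every path in $B$ can be extended forever in both directions. A {\em block} is a path in $B$ whose agents have phases $0,\dots,g-1$ in $s_0$. By S3, every agent of $B$ lies on a block.

Call a state {\em faithful} if all agents present in it satisfy $\Shape$ and some agent of $B$ is present in it, is live in it, and has the same clock as in $s_0$. The next lemma solves the first challenge.

\begin{lemma}\label{faithful}
In a faithful state $s$, every agent of $B$ is present and live, has the same clock as in $s_0$, and carries the same transition as in $s_0$.
\end{lemma}
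\begin{proof}
Let $a\in B$ be as in the definition, and let $b\in B$. Agent $b$ is present in $s$ because she is reachable from $a$. She is live in $s$ by S1, because $a$ is reachable from her. Thus, S3 applies in both states along a path in $B$ from $a$ to $b$, and the clocks of $b$ agree.

Let $b$ carry $\gamma$ in $s$. Take a block through $b$, and let $c$ be its agent of phase $\gamma$. By S4, the carried transition is constant along the block in each of the two states. By S5, agent $c$ has a contact who is dead in $s$. This contact is not in $B$, so she is dead in $s_0$ by the choice of $B$. By S6 in state $s_0$, agent $c$ carries $\gamma$ in $s_0$. Hence, so does $b$.
\end{proof}

\begin{lemma}\label{model to invariant}
The transitions carried by the consecutive blocks of any two-way infinite path in $B$ form a run of the machine. The configurations of all these runs form an invariant.
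\end{lemma}
\begin{proof}
A {\em window} is a path in $B$ made of $L$ consecutive blocks. It defines a configuration as follows. The mode is the one entered by the transition of the last block. The head is on the cell of the first block. The cell of each block contains the symbol written by the transition of that block.

Let $a$ be the first agent of a window, and let $a$ carry $\gamma$. Let $b$ be any live contact of the last agent, and let $b$ carry $\delta$. We show that $\delta$ is enabled in the configuration of the window. Its mode and its bit $z$ are correct by R3 and R2. By R5, there is a state $s\sim_a s_0$ in which $a$ satisfies $\live\wedge\A\,\Shape\wedge\Test_\gamma$. By R1, this state is faithful. By Lemma~\ref{faithful}, the agents strictly between $a$ and $b$ satisfy $\live\wedge\neg\same$ in $s$, and $b$ satisfies $\live\wedge\same\wedge x_\delta$. Thus, $\due$ spreads from the contacts of $a$ to $b$, and $\delta$ reads the symbol that $\gamma$ writes.

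If we append a block that starts with $b$ and drop the first block, then we get a window that defines the $\delta$-successor of the configuration. This proves the first statement. It also shows that every window has a successor. If the mode is universal, then by R4 there is a transition all of whose siblings are carried by live contacts of the last agent. This transition is enabled, so its siblings are exactly the enabled transitions. Hence, all successors are defined by windows.
\end{proof}

\begin{lemma}\label{invariant to model}
If the machine has an invariant $\mathcal{C}$, then $\mu$ has a finite rigid model.
\end{lemma}
\begin{proof}
There is one dead agent $o_n$ of each color $n$, and $o_{n'}\cdot n=o_n$. The live agents are the tuples $(C,\gamma,f,n')$, where $C\in\mathcal{C}$, transition $\gamma$ leads from $C$ to some $C'\in\mathcal{C}$, $f<g$, and $n'\in N$. Such an agent carries $\gamma$ and has color $n'$, phase $f$, and the head position of $C$ as her cell. Fix a name $n_0$ and let
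$$
(C,\gamma,f,n')\cdot n=
\begin{cases}
o_n & \mbox{if $f=\gamma$ and $n=n_0$},\\
(C',\delta_n,0,n) & \mbox{if $f=g-1$},\\
(C,\gamma,f+1,n) & \mbox{otherwise}.
\end{cases}
$$
Here $\delta_n$ are transitions that lead from $C'$ into $\mathcal{C}$. If the mode of $C'$ is universal, then we choose them to include all enabled transitions. This is possible because $|N|\ge 2$.

The states are $s_0$ and one state $s_a$ for each live agent $a$ of phase $0$. Everybody is present everywhere, and the basic variables do not depend on the state. Each such agent $a$ cannot distinguish $s_0$ from $s_a$. All other classes are singletons. In $s_0$, variable $\due$ is true for everybody. In $s_a$, it is true exactly for the agents reachable from $a$ in at least $1$ and at most $gL$ steps, and the variables $r_j$ encode the clock of $a$ for everybody.

Conditions S1--S6 and R1--R4 mention only basic variables and hold in all states by construction. For R5, let $a$ have phase $0$ and carry $\gamma$. We check $\Test_\gamma$ at $(a,s_a)$. Any class that contains $s_a$ is a subset of $\{s_0,s_a\}$. Thus, an agent satisfies $\Box\,\due$ in $s_a$ as soon as her contacts satisfy $\due$ in $s_a$. A live agent reached from $a$ in $i$ steps, where $1\le i\le gL$, satisfies $\same$ iff $i=gL$. If $i<gL$, then her contacts satisfy $\due$. If $i=gL$, then her transition is enabled $L$ steps after $\gamma$, so it reads the symbol that $\gamma$ writes.
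\end{proof}

Lemmas~\ref{machine}, \ref{model to invariant}, and~\ref{invariant to model} complete the proof of Theorem~\ref{complexity}.

\subsection{The Fourth Exponential}

It remains to prove item 2 of Theorem~\ref{size}. We need a variant of the well-known fact that a subgraph of a hypercube with minimum degree $\kappa$ has at least $2^\kappa$ vertices. Symbol $\triangle$ denotes symmetric difference.

\begin{lemma}\label{cube}
Let $\mathcal{V}$ be a nonempty family of sets. Suppose that for each $V\in\mathcal{V}$ there are $\kappa$ nonempty, pairwise disjoint sets $F$ such that $V\triangle F\in\mathcal{V}$. Then $|\mathcal{V}|\ge 2^\kappa$.
\end{lemma}
\begin{proof}
We use induction on $\kappa$. The case $\kappa=0$ is trivial. If $\kappa>0$, then some element belongs to some but not all members of $\mathcal{V}$. It splits $\mathcal{V}$ into two nonempty families. For each $V$, at most one of its sets $F$ contains this element. Thus, both families satisfy the assumption for $\kappa-1$.
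\end{proof}

Consider the deterministic sweeping machine that adds one, modulo $2^L$, to the binary number on its tape in each sweep. Its two modes are the values of the carry, and every transition on the last cell sets the carry to $1$. Its transitions do not depend on $h$. Let $\gamma^*$ be the overflow transition, and let $\start$ be $x_{\gamma^*}\wedge(\phase=0)$. In a two-way infinite run, $\gamma^*$ occurs exactly once in every $L2^L$ steps. Put $\Pi=gL2^L$.

We use three more variables: $y$, $v_0$, and $v_1$. Informally, a state bets on the names that will be used between two overflows, $y$ says that the bet has been correct so far, and $v_0,v_1$ record the parity of the number of bets won. Formula $\Track$ says that, if $\live$ is true, then T1--T4 hold for $e\in\{0,1\}$:
\begin{enumerate}
\item[T1.] $\bigvee_{n\in N}\bigwedge_{n'\ne n}\W(c_{n'}\wedge\neg y)$,
\item[T2.] $\neg y\wedge\neg\start\to\Box\neg y$,
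\item[T3.] $v_0\leftrightarrow\neg v_1$,
\item[T4.] $\big(v_e\wedge\start\wedge y\to\Box v_{1-e}\big)\wedge\big(v_e\wedge\neg(\start\wedge y)\to\Box v_e\big)$.
\end{enumerate}
Let $\mu$ be the formula for the counting machine, and let
$$
\nu_h:=\mu\wedge\A\big(\live\to\neg\K\neg(\live\wedge y\wedge\A\,\Shape\wedge\A\,\Track)\big).
$$
The length of $\nu_h$ is $O(h^2)$. The next two lemmas complete the proof of Theorem~\ref{size}.

\begin{lemma}
Every finite rigid model of $\nu_h$ has at least $\exp_4(h)$ agents and $\exp_3(h)$ states.
\end{lemma}
\begin{proof}
Let $\nu_h$ be true at a view in state $s_0$, and choose $B$ as before. A {\em tracker} is a faithful state in which all present agents satisfy $\Track$. By Lemma~\ref{faithful}, all trackers agree with $s_0$ on which agents of $B$ satisfy $\start$. Call them {\em start agents}. By Lemma~\ref{model to invariant}, start agents occur exactly $\Pi$ steps apart along every two-way infinite path in $B$.

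A {\em lap} from a start agent $a$ is a word $u\in N^\Pi$ such that the path that follows $u$ from $a$ stays in $B$. This path ends in a start agent $a\cdot u$. By S6, at an agent of phase $g-1$ every name keeps the path in $B$. By S2, at any other agent at least one name does. Thus, the number of laps from $a$ is at least
$$
2^{L2^L}\ge\exp_3(h).
$$
Let $F(a,u)$ be the set of trackers in which $a\cdot u$ satisfies $y$. This set is nonempty by the second conjunct of $\nu_h$ and R1.

For a fixed $a$, the sets $F(a,u)$ are pairwise disjoint. Indeed, if $s\in F(a,u)$, then by T2 all agents of the path after the first one satisfy $y$ in $s$. Suppose that $s$ also belongs to $F(a,u')$ for a lap $u'\ne u$. Then, at the agent reached by the longest common prefix of $u$ and $u'$, two different names refer to agents who satisfy $y$ in $s$. This contradicts T1 by Lemma~\ref{box}. In particular, there are at least $\exp_3(h)$ states.

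For a start agent $a$, let $V(a)$ be the set of trackers in which the contacts of $a$ satisfy $v_1$. By T3 and T4, the live contacts of $a$ agree on this in each tracker, and we refer only to them. The same two conditions show that the values of $v_0$ and $v_1$ do not change along a lap from its second agent to its last one, and that they are swapped in the next step iff $a\cdot u$ satisfies $y$. Hence,
$$
V(a\cdot u)=V(a)\,\triangle\, F(a,u).
$$
By Lemma~\ref{cube}, there are at least $2^{\exp_3(h)}$ different sets $V(a)$. Therefore, there are at least $\exp_4(h)$ start agents.
\end{proof}

\begin{lemma}
Formula $\nu_h$ has a finite rigid model.
\end{lemma}
\begin{proof}
Take the agents from the proof of Lemma~\ref{invariant to model}, where $\mathcal{C}$ is the cycle of $L2^L$ configurations of the counting machine. Each live agent has a position $j<\Pi$, which is the number of steps since $\start$ was last true. Thus, $j=0$ exactly for the agents who satisfy $\start$.

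Extend each agent by two sets $Y,V$ of words $u=u_0\dots u_{\Pi-1}\in N^\Pi$. Let $(a,Y,V)\cdot n=(a\cdot n,Y',V')$. For dead $a$, the two sets do not change. For live $a$ at position $j$, let
$$
(Y',V')=
\begin{cases}
(\{u\in N^\Pi\mid u_0=n\},\ V\triangle Y) & \mbox{if $j=0$},\\
(\{u\in Y\mid u_j=n\},\ V) & \mbox{if $j>0$}.
\end{cases}
$$
Keep only the agents reachable from one triple $(a,N^\Pi,\varnothing)$ in which $a$ is live and has position $0$. For each remaining live agent, $Y$ is the set of all words with a certain prefix, so $Y\ne\varnothing$.

The triples inherit the basic variables from their first components. Define the state $s_0$ and a state $s_b$ for each live triple $b$ of phase $0$ as in Lemma~\ref{invariant to model}. In these states, make $y$ false and both $v_0$ and $v_1$ true for everybody. Add a state $t_u$ for each word $u\in N^\Pi$. In $t_u$, everybody is present and satisfies $\due$, and the basic variables are as in $s_0$. A triple satisfies $y$ there iff $u\in Y$, satisfies $v_1$ iff $u\in V$, and satisfies $v_0$ iff $u\notin V$. For each live triple, add one state $t_u$ with $u\in Y$ to her class of $s_0$. All other new classes are singletons.

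The verification of $\mu$ is unchanged, because $\due$ is true everywhere in the new states. Formula $\Shape$ holds in all states. Each class contains at most one state $t_u$, and $\neg y$, $v_0$, and $v_1$ are true everywhere in its other states. Thus, to verify T1--T4 in $t_u$, it suffices to look at the contacts in $t_u$ itself. There the conditions hold by the definition of $Y'$ and $V'$, with $n=u_j$ in T1. Finally, each live triple satisfies $y$ in the state $t_u$ that was added to her class. Therefore, $\nu_h$ is true for every live agent in $s_0$.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have determined when the language of know-who can tell rigid names from arbitrary ones. It cannot if the name space is infinite or the population is unrestricted. It can if both are finite, and then no finite list of axioms captures the resulting logic under the original rules. With at least two names, the smallest finite rigid model can need quadruply exponentially many agents, although its existence is decidable in doubly exponential time. The models built for the lower bounds have all agents present in all states, so these bounds do not depend on a varying population.

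Three questions remain open. The first is the exact complexity and model size for a single name. The second is whether the upper bounds extend to rigid names that refer to several agents, such as ``my parent''. The third is to find a transparent infinite axiomatization of the formulae valid in finite rigid models.

\end{document}
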